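# The depth of formulas for the Prohorov metric on a phylogenetic tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Environmental sequence samples are often represented as probability distributions on a reference phylogenetic tree. Evans and Matsen showed that the Kantorovich-Rubinstein (KR) distance between two such distributions is a single sum over the branches, and remarked that the Prohorov distance seems to admit no comparable expression. We prove a sharp version of that remark for formulas built from affine functions of the masses by binary linear combinations, maxima and minima. On a tree with $N$ vertices the KR distance has a formula of depth $O(\log N)$. For $0\le\delta\le 1/50$, the least depth that gives the Prohorov distance within a factor $1+\delta$ on the worst such tree is of exact order $\log N\cdot\log\min\{N,1/\delta\}$. The lower bound persists when comparisons and boundedly nested products are allowed. In particular, no expression with a bounded number of nested sums, maxima and minima of polynomially many terms has relative error tending to zero on all trees. We also show that the largest number of linear pieces of the Prohorov distance along a segment of distributions is $N^{\Theta(\log N)}$, against at most $N$ for the KR distance. With suitable branch lengths, almost every binary tree shape has a segment with $N^{\Omega(\log N)}$ pieces.

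## 1. Introduction

Phylogenetic placement turns a sample of DNA reads into a probability distribution on a reference tree, so a comparison of two samples calls for a metric on such distributions. Evans and Matsen (2012) identified the weighted UniFrac distance of Lozupone et al. (2007) with the KR metric, for which they derived an explicit formula. We ask whether anything similar can be done for the other standard metric of weak convergence, that of Prohorov.

We recall the two metrics in Subsection 1.1 and say what we mean by a formula in Subsection 1.2. The results are stated in Subsection 1.3.

### 1.1. Two metrics for distributions on a tree

Let $T$ be a finite tree with positive branch lengths, $N$ vertices and path distance $d$. Let $P$ and $Q$ be probability distributions on its vertices. A placement inside a branch is accommodated by subdividing the branch. If the branch $e$ has length $\ell_e$ and $\tau(e)$ is the set of vertices on one side of it, then the KR distance is

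$$Z(P,Q)=\sum_e \ell_e\,|P(\tau(e))-Q(\tau(e))|. \tag{1}$$

For a set $A$ of vertices, write $A^r$ for the set of vertices at distance at most $r$ from $A$, and put

$$\Delta_r(P,Q)=\max_A\,\{P(A)-Q(A^r)\}.$$

The Prohorov distance is $\Pi(P,Q)=\inf\{\varepsilon>0:\Delta_\varepsilon(P,Q)\le\varepsilon\}$. Let $\mathcal D$ be the set of distances between vertices, including $0$. As a function of $r$, the quantity $\Delta_r$ is nonincreasing and right continuous, and it jumps only at points of $\mathcal D$. Hence

$$\Pi=\min_{r\ge0}\max\{r,\Delta_r\}=\min_{r\in\mathcal D}\max\{r,\Delta_r\}. \tag{2}$$

Evans and Matsen (2012, Section 5.1.2) considered $\Pi$ as an alternative to $Z$. They set it aside partly because they saw no way to carry out its defining optimization in closed form on a tree. Their other reason was that each metric bounds a function of the other. These bounds, $\Pi^2\le Z\le(1+\operatorname{diam}T)\,\Pi$ (see Gibbs and Su, 2002), do not determine $\Pi$ up to any constant factor.

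### 1.2. Closed forms and the depth of a formula

Fix the tree. A *formula of depth $0$* is an affine function of the masses $P(v)$ and $Q(v)$. If $g$ and $h$ are formulas of depth at most $D$, then

$$ag+bh\quad(a,b\in\mathbb R),\qquad \max\{g,h\},\qquad \min\{g,h\},\qquad 1\{g>h\},\qquad gh$$

are formulas of depth at most $D+1$. All coefficients may depend on the tree in any way. We call a formula *piecewise linear* if it uses only the first three operations. Throughout, $D$ denotes the depth of a formula and $q$ the largest number of products along a chain of nested subformulas. A formula $f$ *is within a factor $1+\delta$ of $\Pi$* if $\Pi\le f\le(1+\delta)\Pi$ for all $P$ and $Q$.

The expression (1) is a piecewise linear formula of depth at most $\lceil\log_2N\rceil+1$. More generally, an expression with $k$ nested levels of sums, maxima and minima, each having at most $s$ terms, has depth at most $k\lceil\log_2s\rceil$. Thus every closed form with bounded $k$ and polynomial $s$ has depth $O(\log N)$.

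### 1.3. Overview of results

Our first result determines the depth needed for the Prohorov metric at every small relative error. We use the convention $1/0=\infty$.

**Theorem 1.** *There are absolute constants $c,C,N_0>0$ such that the following hold for $N\ge N_0$ and $0\le\delta\le1/50$.*

*(a) There is a binary tree with at most $N$ vertices on which every formula within a factor $1+\delta$ of $\Pi$ satisfies*

$$(D+1)(q+1)\ \ge\ c\,\log N\cdot\log\min\{N,1/\delta\}.$$

*This holds even if the formula is only required to work for distributions on the leaves.*

*(b) On every tree with at most $N$ vertices there is a piecewise linear formula within a factor $1+\delta$ of $\Pi$ whose depth is at most $C\log N\cdot\log\min\{N,1/\delta\}$.*

So piecewise linear formulas of depth $O(\log N)$ can achieve any fixed relative error on all trees, but cannot achieve an error that tends to zero, however slowly. For exact evaluation the optimal depth is of order $\log^2N$.

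The tree in part (a) has a special shape. Our second result shows that exact evaluation is obstructed on any shape with a long path. A *branch point* is a vertex of degree at least three.

**Theorem 2.** *There are absolute constants $c,C,K_0>0$ such that the following hold.*

*(a) Suppose that a tree shape has a path with $K\ge K_0$ branch points in its interior. Then there are positive branch lengths and distributions $P_0,P_1,Q$ on the leaves such that*

$$t\mapsto\Pi\big((1-t)P_0+tP_1,\,Q\big),\qquad 0\le t\le1,$$

*has at least $K^{c\log K}$ linear pieces. Every exact formula for $\Pi$ on this tree satisfies $(D+1)(q+1)\ge c\log^2K$.*

*(b) On every tree with $N\ge2$ vertices, $\Pi$ has at most $N^{C\log N}$ linear pieces along any segment of pairs $(P,Q)$.*

By (1), the KR distance has at most $N$ pieces along a segment. The height of a uniformly chosen binary tree with $N$ leaves is of order $\sqrt N$ in probability (Flajolet and Odlyzko, 1982). Part (a) therefore applies with $K\ge N^{1/3}$ to a proportion of these trees that tends to one.

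We show in Section 2 that a general class of labeling problems can be encoded as Prohorov distances. In Section 3 we construct labeling problems whose value is the squared distance to a large Cantor-like set, and deduce the lower bounds. These constructions build on those of Carstensen (1983), Mulmuley and Shah (2001), and Gajjar and Radhakrishnan (2019) for parametric shortest paths. The upper bounds are proved in Section 4. In Section 5 we compare our arguments with earlier work and describe some trees on which $\Pi$ does have a closed form.

## 2. The Prohorov metric as a labeling problem

In this section we express $\Delta_r$ as an optimization over Lipschitz functions. We then show that the masses can be chosen so as to give this optimization an essentially arbitrary objective.

Call a real function $\phi$ on the vertices *Lipschitz* if $|\phi(v)-\phi(v')|\le d(v,v')$ for all $v,v'$. It is enough to check this on branches. We have

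$$\Delta_r(P,Q)=\max_{\phi\text{ Lipschitz}}\big[P\{\phi\le0\}-Q\{\phi\le r\}\big]. \tag{3}$$

Indeed, if $\phi$ is Lipschitz and $A=\{\phi\le0\}$, then $A^r\subseteq\{\phi\le r\}$, so the bracket is at most $\Delta_r$. Conversely, $\phi=d(\cdot,A)$ makes the bracket at least $P(A)-Q(A^r)$, and a constant greater than $r$ does the same when $A$ is empty. This argument remains valid if some branches have length zero. It also shows that $\phi$ may be taken integer valued when the branch lengths are integers.

A *labeling problem* consists of the following data:

- an integer $H\ge1$;
- a tree, the *skeleton*, with $\nu$ vertices and edge lengths in $\{1,\dots,H\}$;
- for each vertex $v$, a set of allowed labels in $\{-H,\dots,H\}$ and a real cost $w_v(z)$ for each allowed label $z$.

A labeling $(z_v)$ is *admissible* if it uses allowed labels and the labels at the ends of each edge differ by at most the length of that edge. We assume that an admissible labeling exists. The *value* of the problem, written $\operatorname{val}$, is the least cost $\sum_vw_v(z_v)$ of such a labeling.

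**Lemma 3.** *Fix a skeleton, the integer $H$, the sets of allowed labels and a number $w_*>0$, and put $r=4H+3$. There are a tree $T$, a constant $M>0$ and a distribution $Q$ on the leaves of $T$ with the following property. For all costs bounded in absolute value by $w_*$, there is a distribution $P$ on the leaves, depending affinely on the costs, such that*

$$\Delta_r(P,Q)=\max\{0,-\operatorname{val}\}/M.$$

*The tree $T$ is obtained by attaching $2(r-1)$ pendant branches of integer length to each vertex of the skeleton.*

*Proof.* Put $B=\nu w_*$ and extend each $w_v$ to all of $\mathbb Z$ as follows. Set $w_v(z)=B$ if $|z|\le2H$ and $z$ is not allowed at $v$, and set $w_v(z)=0$ if $|z|>2H$.

Consider any integer labeling that satisfies the edge constraints. If it uses one of the labels newly given cost $B$, then its total cost is at least $B-(\nu-1)w_*>0$. Otherwise it is either admissible or has $|z_v|>2H$ for all $v$, because no edge can join a label with $|z|\le H$ to one with $|z|>2H$. The least cost of all such labelings is therefore $\min\{0,\operatorname{val}\}$.

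Let $\bar w_v(i)=w_v(i-2H-2)$, which vanishes for $i\le1$ and for $i\ge r$. For $a=1,\dots,r-1$, attach to $v$ a leaf $v_a^+$ by a branch of length $a$ and a leaf $v_a^-$ by a branch of length $r-a$. Put $M=2B\nu(r-1)$ and

$$P(v_a^+)=\frac{2B+\bar w_v(a+1)-\bar w_v(a)}{M},\qquad Q(v_a^-)=\frac{2B}{M}.$$

These masses are nonnegative. Those of $Q$ sum to one, and so do those of $P$, by telescoping.

Now fix the integer values of $\phi$ on the skeleton. The bracket in (3) is largest when $\phi(v_a^+)=\phi(v)-a$ and $\phi(v_a^-)=\phi(v)+r-a$. The conditions $\phi(v_a^+)\le0$ and $\phi(v_a^-)\le r$ are then both equivalent to $\phi(v)\le a$. Hence the bracket equals

$$\frac1M\sum_v\ \sum_{\substack{1\le a\le r-1\\ a\ge\phi(v)}}\big(\bar w_v(a+1)-\bar w_v(a)\big)=-\frac1M\sum_v\bar w_v(\phi(v)).$$

Maximizing over $\phi$ completes the proof. ∎

We shall rescale $T$ and alter its shape slightly. Let $\kappa>0$, and let $T'$ be a tree whose leaves include those of $T$ and whose path distance $d'$ satisfies

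$$\kappa d\le d'\le\kappa\left(d+\tfrac14\right)\quad\text{on pairs of leaves of }T. \tag{4}$$

For such pairs, $d'<\kappa(r+1)$ implies $d\le r$, because $d$ is integer valued. In turn, $d\le r$ implies $d'\le\kappa(r+\frac14)$. Only subsets of the support of $P$ matter in the definition of $\Delta$. It thus follows from (2) that the Prohorov distance $\Pi'$ on $T'$ satisfies

$$\min\{\kappa(r+1),\Delta_r\}\ \le\ \Pi'\ \le\ \max\{\kappa(r+\tfrac14),\Delta_r\}, \tag{5}$$

where $\Delta_r$ is computed on $T$.

## 3. Lower bounds

We first show that a shallow formula has few pieces along a line or a parabola. We then construct labeling problems with many pieces.

### 3.1. Counting the pieces of a formula

**Lemma 4.** *Suppose that the masses are polynomials of degree at most two in a parameter $t$ ranging over an interval, and let $f$ be a formula.*

*(a) The interval can be cut into at most $2^{(q+3)D}$ subintervals such that, inside each one, $f$ is a polynomial in $t$ of degree at most $2^{q+1}$.*

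*(b) For any real $\tau$, the interior of the interval contains at most $2^{(q+3)(D+1)}$ disjoint closed intervals with $f>\tau$ at the left end and $f<\tau$ at the right end.*

*Proof.* Only products increase the degree, and each at most doubles it. Suppose that $g$ and $h$ each need at most $I$ subintervals. Their common refinement has at most $2I$. Cut each of these at the zeros of $g-h$, unless $g-h$ vanishes identically there. We obtain at most $2I(2^{q+1}+1)\le2^{q+3}I$ subintervals, and each of the five operations gives a polynomial inside each of them. Part (a) follows by induction.

Each interval in part (b) contains either a cut point or a zero of a polynomial piece of $f-\tau$ that does not vanish identically. There are at most $2^{(q+3)D}(1+2^{q+1})$ such points. ∎

### 3.2. A labeling problem that computes a squared distance

A *parametric* labeling problem is one whose total cost has the form

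$$t^2+\sum_v\big(U_v(z_v)+tV_v(z_v)\big)$$

for some functions $U_v$ and $V_v$. The admissible labelings do not depend on $t$.

Fix an integer $n\ge1$, and let $G=\{-n,-n+2,\dots,n\}$ be the set of *digits*. For an integer $\Lambda\ge24n$, define

$$\mathcal C_0=\{0\},\qquad \mathcal C_j=\{\Lambda x'+g:\ x'\in\mathcal C_{j-1},\ g\in G\}.$$

The set $\mathcal C_j$ consists of $(n+1)^j$ distinct integers, each of absolute value less than $\Lambda^j/2$.

We shall consider parameters $t=x+\theta$ with $x\in\mathcal C_j$ and $|\theta|\le\frac14$. For $j\ge1$ we always write $x=\Lambda x'+g$ as above and put $u=g+\theta$. Then

$$t/\Lambda=x'+u/\Lambda,\qquad |u/\Lambda|\le\tfrac14, \tag{6}$$

so $t/\Lambda$ is a parameter of the same kind for $\mathcal C_{j-1}$.

Our constructions have two ingredients. The first is a *link*: a path of $n$ unit edges with labels $y_0,\dots,y_n$ and cost

$$n^2+2\sum_{k=1}^n(2k-1-n)(y_k-y_{k-1}).$$

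This cost is a sum of functions of single labels. We claim that it is at least $(y_n-y_0)^2$, and that equality can be attained whenever $y_n-y_0\in G$.

To see this, note that the cost minus $(y_n-y_0)^2$ is a concave function of the increments. Its minimum over $[-1,1]^n$ is therefore attained when every increment is $\pm1$. If exactly $i$ increments are positive, then the cost is least when they come first, and it is then $n^2+4(i^2-in)=(2i-n)^2$. This proves the claim. In the labeling that gives equality, all labels are within $n$ of each end label.

The second ingredient is a pair of identities. For integers $z,z'$ and real $\beta$, put $h=z'-z$ and $e=h-g$. Expanding $(u-h)^2+2\beta z(u-h)$ in two ways gives

$$u^2+2u\big((1+\beta)z-z'\big)+(1+\beta)h^2+\beta(z^2-z'^2)\ =\ \theta^2+2\beta\theta z+e^2-2e(\theta+\beta z). \tag{7}$$

**Lemma 5.** *Let $m,n\ge1$ and $\Lambda=24n$. There is a parametric labeling problem with $H=2n$ and at most $2n3^m$ vertices whose value at $t=x+\theta$ is $\theta^2$ for all $x\in\mathcal C_m$ and $|\theta|\le\frac14$.*

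*Proof.* For $j\ge0$ and $|\beta|\le1/(4n)$ we construct a parametric problem $F_{j,\beta}$ on a rooted skeleton. The allowed labels at the root are $-n,\dots,n$, and the problem has the following property.

> If $t=x+\theta$ with $x\in\mathcal C_j$ and $|\theta|\le\frac14$, then for each allowed root label $z$ the least cost is $\theta^2+2\beta\theta z$.

The lemma follows on taking $F_{m,0}$.

The problem $F_{0,\beta}$ has one vertex and cost $t^2+2\beta tz$.

For $j\ge1$, join the root, whose label is $z=z_0$, by a link to a vertex with label $z'$. All labels in $\{-2n,\dots,2n\}$ are allowed at the non-root vertices of the link. Attach two more vertices, with labels $z_1$ and $z_2$, to the far end of the link by edges of length $n$. Put

$$(\gamma_0,\gamma_1,\gamma_2)=(1+\beta,-1,-1),$$

and make the vertex with label $z_i$ the root of a copy of $F_{j-1,\,3\gamma_i/\Lambda}$. This is legitimate because $|3\gamma_i/\Lambda|\le1/(4n)$. The cost is the sum of three terms:

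1. $\Lambda^2/3$ times the total cost of the three copies, evaluated at the parameter $t/\Lambda$;
2. $(1+\beta)$ times the cost of the link, plus $\beta(z^2-z'^2)$;
3. $3n\big[(\min\{z',0\}+n-z_1)+(z_2-\max\{z',0\}+n)\big]$.

The coefficient of $t^2$ is one and every other summand depends on a single label, so this is a parametric labeling problem.

By (6) and the induction hypothesis, the minimum of the first term for given $z_0,z_1,z_2$ is

$$u^2+2u\big((1+\beta)z-z_1-z_2\big).$$

The edge constraints and the restriction $|z_1|,|z_2|\le n$ give

$$z_1\le\min\{z',0\}+n,\qquad z_2\ge\max\{z',0\}-n.$$

Both extreme values are admissible because $|z'|\le2n$. Since $2|u|<3n$, the sum of the first and third terms is least at these extreme values. There the third term vanishes and $z_1+z_2=z'$.

By the property of links, the least cost for given $z$ and $z'$ is now at least the left side of (7), with equality if $h\in G$. We have $|\theta+\beta z|\le\frac12$ and $e$ is an integer, so $e^2-2e(\theta+\beta z)\ge0$. The right side of (7) is thus at least $\theta^2+2\beta\theta z$. Equality holds for $z'=z+g$, and the corresponding labeling of the link stays in $[-2n,2n]$. This completes the induction.

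Finally, the numbers of vertices satisfy $\nu_0=1$ and $\nu_j=3\nu_{j-1}+n$. Hence $\nu_m\le(1+n/2)3^m\le2n3^m$. ∎

The role of the third term is to split $z'$, which ranges over $[-2n,2n]$, into two labels that range over $[-n,n]$. This keeps $H$ independent of $m$, which is what gives the sharp dependence on $\delta$.

### 3.3. Proof of Theorem 1(a)

Put

$$\eta=\max\{\delta,N^{-1/4}\},\qquad n=\lfloor1/(22\eta)\rfloor,\qquad m=\lfloor\tfrac14\log_3N\rfloor.$$

For large $N$ we have $\eta\le1/50$ and $m,n\ge1$.

Take the problem of Lemma 5 for $|t|\le\Lambda^m$. Subtract $1/32$ from its cost, and absorb the term $t^2-1/32$ into the cost at the root. Choose $w_*$ to bound all the costs over this range of $t$. Lemma 3 gives a tree $T$, a radius $r=8n+3\le11n$, a fixed distribution $Q$, and distributions $P_t$ whose masses are polynomials of degree at most two in $t$. For each $x\in\mathcal C_m$, the value of the problem is $-1/32$ at $t=x$ and $1/32$ at $t=x+\frac14$. Therefore

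$$\Delta_r(P_x,Q)=\frac1{32M},\qquad \Delta_r(P_{x+1/4},Q)=0.$$

Make $T$ binary by inserting branches of positive length and of total length at most $\frac14$. Then multiply all lengths by $\kappa=1/(32M(r+1))$. The resulting tree $T'$ satisfies (4). It has at most $40n^23^m$ leaves, and hence at most $80n^23^m\le N$ vertices. By (5),

$$\Pi'(P_x,Q)\ge\kappa(r+1),\qquad \Pi'(P_{x+1/4},Q)\le\kappa(r+\tfrac14).$$

Since $\delta\le1/(22n)\le1/(2r)$, we have $(1+\delta)(r+\frac14)<r+1$. Choose $\tau$ strictly between $(1+\delta)\kappa(r+\frac14)$ and $\kappa(r+1)$. Any formula within a factor $1+\delta$ of $\Pi'$ is above $\tau$ at the left end and below $\tau$ at the right end of each of the $(n+1)^m$ disjoint intervals $[x,x+\frac14]$. Lemma 4(b) now gives

$$(q+3)(D+1)\ \ge\ m\log_2(n+1)\ \ge\ \big\lfloor\tfrac14\log_3N\big\rfloor\,\log_2\frac1{22\eta}.$$

Because $\eta\le1/50$, the last logarithm is at least a constant times $\log(1/\eta)$. Moreover, $\log(1/\eta)\ge\frac14\log\min\{N,1/\delta\}$. ∎

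### 3.4. Trees with a long path

When the skeleton is a path, the copies in the recursion must be placed in series. Each copy then has to hand its initial label on to the next, and the price is a larger $H$.

**Lemma 6.** *Let $m,n\ge1$, $H=mn$ and $\Lambda=24H$. There is a parametric labeling problem on a path of $(3^m-1)n$ unit edges whose value at $t=x+\theta$ is $\theta^2$ for all $x\in\mathcal C_m$ and $|\theta|\le\frac14$.*

*Proof.* All labels in $\{-H,\dots,H\}$ are allowed. For $0\le j\le m$ and $|\beta|\le1/(8H)$ we construct a problem $E_{j,\beta}$ on a path of $(3^j-1)n$ edges with the following property.

> If $t=x+\theta$ with $x\in\mathcal C_j$ and $|\theta|\le\frac14$, then every admissible labeling with first label $a$ and last label $b$ costs at least $\theta^2+2\beta\theta a+|b-a|/16$. If $|a|\le H-jn$, this bound is attained by a labeling with $b=a$.

The lemma follows on taking $E_{m,0}$.

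Again $E_{0,\beta}$ is a single vertex with cost $t^2+2\beta ta$. For $j\ge1$, put $(\gamma_0,\gamma_1,\gamma_2)=(1+\beta,-2,1+\beta)$. Concatenate copies of $E_{j-1,\,3\gamma_i/(2\Lambda)}$ for $i=0,1,2$, with a link between consecutive copies. This is legitimate because $|3\gamma_i/(2\Lambda)|\le1/(8H)$. Write $a_i$ and $b_i$ for the first and last labels of copy $i$. The cost is the sum of three terms:

1. $\Lambda^2/3$ times the total cost of the copies at the parameter $t/\Lambda$;
2. $(1+\beta)/2$ times the total cost of the two links;
3. $\frac\beta2(a_0^2-2a_1^2+a_2^2)$.

Put $\sigma=\sum_i|b_i-a_i|$. For $i=0,2$, put $h_i=a_1-a_i$ and $e_i=h_i-g$. By (6) and the induction hypothesis, the first term is at least

$$u^2+u\sum_i\gamma_ia_i+12H^2\sigma.$$

The two links cost at least $(a_1-b_0)^2$ and $(a_2-b_1)^2$. Since all labels lie in $[-H,H]$, the second term is at least

$$\tfrac{1+\beta}2(h_0^2+h_2^2)-4H\sigma.$$

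Average (7) over the two choices $(z,z')=(a_0,a_1)$ and $(z,z')=(a_2,a_1)$, and use $12H^2-4H\ge1$. We find that the cost is at least

$$\sigma+\frac12\sum_{i\in\{0,2\}}\big[\theta^2+2\beta\theta a_i+e_i^2-2e_i(\theta+\beta a_i)\big].$$

Here $|\theta+\beta a_i|\le\frac38$, so $e_i^2-2e_i(\theta+\beta a_i)\ge|e_i|/4$. Also $e_0-e_2=a_2-a_0$ and $|\beta\theta|\le1/32$. The cost is therefore at least

$$\theta^2+2\beta\theta a_0+\left(\tfrac18-\tfrac1{32}\right)|a_2-a_0|+\sigma\ \ge\ \theta^2+2\beta\theta a_0+\tfrac1{16}|b_2-a_0|.$$

If $|a|\le H-jn$, take $a_0=b_0=a_2=b_2=a$ and $a_1=b_1=a+g$. These labels have absolute value at most $H-(j-1)n$. The three copies and the two links can thus all be labeled so as to attain their bounds, and equality holds throughout. ∎

*Proof of Theorem 2(a).* Apply Lemma 6 with $m=\lfloor\frac14\log_3K\rfloor$ and $n=\lfloor K^{1/4}\rfloor$, and put $r=4H+3$. Remove the term $t^2$ from the cost, and let $\Phi(t)$ be the value of the remaining problem for $|t|\le\Lambda^m$. The costs are now affine in $t$, and

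$$\Phi(t)=x^2-2xt\qquad\text{for }x\in\mathcal C_m,\ |t-x|\le\tfrac14.$$

So $\Phi$ has at least $(n+1)^m\ge K^{m/4}$ linear pieces.

Choose a constant $y\ge(4r+2)\max_t|\Phi(t)|$, subtract it from the cost at one vertex, and apply Lemma 3. We obtain a segment of distributions $P_t$ and a fixed $Q$ with

$$\Delta_r(P_t,Q)=(y-\Phi(t))/M.$$

For $\kappa=y/(M(r+\frac12))$, this quantity always lies between $\kappa(r+\frac14)$ and $\kappa(r+\frac34)$. By (5), it equals $\Pi'(P_t,Q)$ on any tree $T'$ satisfying (4).

It remains to find such a tree of the prescribed shape. The tree $T$ has at most $12mn^23^m$ leaves, which is at most $K$ for large $K$. List them in the order of their attachment points along the skeleton, and associate them with successive branch points on the given path. Assign lengths as follows.

- For each leaf of $T$, choose a leaf in a subtree hanging off the associated branch point. Give the route from the branch point to that leaf a total length of $\kappa$ times the pendant branch length in $T$.
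- Give the stretch between two successive branch points length $\kappa$ if the attachment point in the skeleton changes, and length zero otherwise. Then lengthen all these stretches by positive amounts totaling at most $\kappa/4$.
- Give all other branches arbitrary positive lengths.

Then (4) holds, and the first assertion follows after reparametrizing the segment.

For an exact formula, every break between linear pieces must be one of the cut points in Lemma 4(a). Hence $(q+3)D\ge\frac m4\log_2K$. ∎

## 4. Formulas of optimal depth

We now prove the upper bounds by evaluating (3) recursively.

Consider a tree with $\nu$ vertices, each of degree at most three. Suppose that each vertex has at most $k$ possible labels and that each label has a payoff that is affine in the masses. Suppose also that labels at adjacent vertices are subject to constraints that do not involve the masses and that can be satisfied simultaneously. We claim that the largest total payoff is given by a piecewise linear formula of depth at most

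$$(\lfloor\log_2\nu\rfloor+1)(\lceil\log_2k\rceil+2). \tag{8}$$

Indeed, choose a vertex whose removal leaves components with at most $\nu/2$ vertices each. For each label of this vertex that occurs in some admissible labeling, delete the incompatible labels at its neighbors. The best payoff with that label is a sum of at most four terms: the payoff of the vertex itself and the best payoffs of the components. We then take a maximum over at most $k$ labels, and (8) follows by induction.

Any tree with $N$ vertices can be given maximum degree three by inserting branches of length zero, with at most $2N$ vertices in the result. Thus (8) applies to (3) once we bound the number of values that $\phi$ needs to take.

*Proof of Theorem 1(b).* For $r\in\mathcal D$, the proof of (3) shows that $\phi$ needs only the values in $\mathcal D$ and one larger value. This is at most $N^2$ values. So $\Delta_r$ has a formula of depth $O(\log^2N)$, and by (2) the same is true of $\Pi$. This settles the case $\delta\le1/N$.

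Now let $\delta>1/N$. For a nonzero $r\in\mathcal D$, put $h=\delta r/4$. Root the tree and round the distance from the root to each vertex down to a multiple of $h$. This defines new nonnegative branch lengths. Their path distance $\tilde d$ takes values in $h\mathbb Z$ and satisfies $|\tilde d-d|\le2h$.

Let $\tilde\Delta_r$ be the quantity $\Delta_{r+2h}$ computed with $\tilde d$. Since $d\le r$ implies $\tilde d\le r+2h$, which in turn implies $d\le(1+\delta)r$, we have

$$\Delta_{(1+\delta)r}\le\tilde\Delta_r\le\Delta_r.$$

In the representation (3) of $\tilde\Delta_r$, we may truncate $\phi=\tilde d(\cdot,A)$ at the first multiple of $h$ above $r+2h$. At most $4/\delta+4$ labels remain. By (8), $\tilde\Delta_r$ has a formula of depth $O(\log N\log(1/\delta))$.

Finally, set $\tilde\Delta_0=\Delta_0=\sum_v\max\{P(v)-Q(v),0\}$ and

$$f=\min_{r\in\mathcal D}\max\{(1+\delta)r,\tilde\Delta_r\}.$$

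The two expressions in (2) give $\Pi\le f$ and $f\le(1+\delta)\Pi$, respectively. The outer minimum adds only $O(\log N)$ to the depth. ∎

*Proof of Theorem 2(b).* We have just seen that $\Pi$ has an exact piecewise linear formula of depth $D=O(\log^2N)$. Along a segment, this formula is affine on each of the at most $8^D$ subintervals of Lemma 4(a). ∎

## 5. Discussion

### 5.1. Other approaches

#### 5.1.1. Computing distances on trees

By the theorem of Strassen (1965), $\Delta_r$ is the least mass that a coupling of $P$ and $Q$ must move farther than $r$. The Prohorov distance can therefore be found by linear programming (García-Palomares and Giné, 1977), and our results do not say that it is slow to compute. They concern the depth of an expression for it. Sato, Yamada and Kashima (2020) give quasi-linear algorithms for unbalanced versions of the KR distance on a tree. We know of no earlier lower bound on formulas for the Prohorov distance on trees.

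#### 5.1.2. Parametric optimization

Carstensen (1983) showed that the length of a shortest path can have $N^{\Omega(\log N)}$ linear pieces when the edge lengths vary affinely. Mulmuley and Shah (2001) simplified her construction and used it to prove lower bounds for parallel computation. Gajjar and Radhakrishnan (2019) extended it to planar graphs. The idea in Lemma 6 of placing three copies of a smaller problem in series, with a convex linking cost, comes from these papers. The halving argument in Section 4 is essentially that of Gusfield (1980). Counting pieces to bound depth is also familiar from work on neural networks (Telgarsky, 2016). Maximizing $P(A)-Q(A^r)$ is a closure problem, and Eppstein (2018) proved polynomial bounds for several other classes of parametric closure problems.

Theorem 1 needs three further ingredients. The first is the encoding in Lemma 3. The second is that the pieces in Lemma 5 are tangent to a single parabola, which turns a count of pieces into a bound on relative error. The third is the branching recursion with a fixed range of labels. The planar examples of Gajjar and Radhakrishnan have superpolynomially many pieces once their width grows faster than $\log N$. In Lemma 5, any number of labels tending to infinity suffices.

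### 5.2. Trees on which there is a closed form

Some hypothesis on the tree is necessary. If $T$ is ultrametric and all mass is at the leaves, then the closed balls of radius $r$ partition the leaves, and $\Delta_r=\sum_B\max\{P(B)-Q(B),0\}$, where the sum is over these balls. This no longer applies when reads can be placed inside branches. Indeed, each of our examples can be made ultrametric by extending its pendant branches beyond the masses.

There is also a closed form when $T$ is a path. Identify its vertices with real numbers $x_1<\dots<x_N$, and put

$$u_k=P(-\infty,x_k]-Q(-\infty,x_k+r],\qquad v_k=P(-\infty,x_k)-Q(-\infty,x_k-r).$$

Splitting $A^r$ into its components on the real line shows that $\Delta_r$ is the maximum of $\sum_i(u_{b_i}-v_{a_i})$ over families of disjoint index intervals $[a_i,b_i]$. Let $\alpha_k$ be this maximum over intervals within $[1,k]$, with $\alpha_0=0$, and put $\omega_k=\min_{j\le k}(\alpha_{k-1}-\alpha_{j-1}+v_j)$. Then $\omega_1=v_1$ and

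$$\alpha_k-\alpha_{k-1}=\max\{u_k-\omega_k,0\},\qquad \omega_{k+1}=\min\{v_{k+1},\max\{\omega_k,u_k\}\}.$$

Solving the second recursion gives

$$\Delta_r=\sum_{k=1}^N\max\Big\{0,\ u_k-\min_{j\le k}\max\{v_j,u_j,\dots,u_{k-1}\}\Big\}.$$

This is of the same kind as the formula of Kruk et al. (2007) for reflection in an interval. Together with (2), it expresses $\Pi$ with a bounded number of nested operations. Theorem 2 shows that this becomes impossible once pendant branches are attached to the path.

### 5.3. Interpretation of the bounds

The lower bounds are worst-case statements with specially chosen branch lengths. In Theorem 1(a) the branches are short and the distances are small, so it matters that the error is relative rather than additive. Theorem 2(a) says nothing useful about shapes, such as perfectly balanced ones, whose paths have only $O(\log N)$ branch points.

The proof of Theorem 1(a) does not need irrational masses. Each level of the recursion multiplies the size of the costs and their common denominator by a bounded power of $\Lambda$. With $w_*$ chosen to be an integer of size $\Lambda^{O(m)}$, the distributions at $t=x$ and $t=x+\frac14$ are therefore those of samples with $\Lambda^{O(m)}$ reads. For fixed $\delta>0$ this number is polynomial in $N$.

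Evans and Matsen also introduced $L^p$ versions of (1), which involve powers that are not among our operations. Such a final step does not help with exact evaluation. Suppose that $\Pi$ is a positive power of $\sum_{i=1}^s\ell_i|g_i|^p$, where $p>0$, the $\ell_i$ are positive, and the $g_i$ are formulas with parameters at most $D$ and $q$. Along a segment, this expression is analytic except at the cut points and isolated zeros of the $g_i$. There are at most $s2^{(q+3)(D+1)}$ such points, by the count in Lemma 4. Theorem 2(a) thus rules out polynomial $s$ with $D=O(\log N)$ and bounded $q$.

## 6. Conclusion

The KR and Prohorov metrics induce the same topology on the distributions on a tree, but only the first has an exact piecewise linear formula of logarithmic depth on every tree. For the second, relative error $\delta\le1/50$ multiplies the necessary depth in the worst case by a factor of order $\log\min\{N,1/\delta\}$. Two questions remain open. We do not know whether some fixed small relative error can be achieved on all trees with a bounded number of nested operations, each having polynomially many terms. Nor do we know the least depth of an exact formula on perfectly balanced trees.
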